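\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Geodesic Steps Suffice for High-accuracy Sampling\\ under a Ricci Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
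\maketitle

\begin{abstract}
The Riemannian proximal sampler of Guan, Balasubramanian and Ma converges geometrically under a log-Sobolev inequality and a Ricci lower bound, but every iteration calls two heat-kernel oracles. We show that, under the same geometric hypothesis, it is enough to move along one random geodesic. If $\Ric\ge-\kappa$ and the potential is $G$-Lipschitz, the Dirichlet form of a geodesic slice sampler dominates, up to a universal constant, that of the Langevin semigroup at time $1/(G^2+\kappa)$. For a target with log-Sobolev constant $\alpha$, this gives an $\varepsilon$-accurate sample from a uniform start with $\tilde{\cO}((1+(G^2+\kappa)/\alpha)\log(1/\varepsilon))$ evaluations of the potential and of the exponential map. The dimension enters only through a logarithm. No upper curvature bound or injectivity radius is needed, and we give lower bounds for both terms. The theorem also covers smooth potentials on noncompact manifolds. We further prove that a geodesic random walk contracts relative entropy by a factor $3/4$ per step on every compact manifold of nonnegative sectional curvature. Finally, we show that the proximal sampler built from Varadhan's asymptotics has no bias on homogeneous spaces, and that it attains exactly the Euclidean rate when their sectional curvature is nonnegative.
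\end{abstract}

\section{Introduction}

Let $(M,g)$ be a complete Riemannian manifold of dimension $d$. We wish to draw a sample from $\pi\propto e^{-f}dV_g$ at a cost that is polylogarithmic in the inverse accuracy $1/\varepsilon$. In continuous time, little geometry is involved: the Langevin diffusion converges exponentially fast whenever $\pi$ satisfies a log-Sobolev inequality (LSI). An algorithm, however, cannot follow Brownian paths. What it can usually do is evaluate $f$ and follow geodesics.

Discretizations of the diffusion were studied by \citet{li2023}, \citet{gatmiry2022} and \citet{cheng2022}. Their bias leads to a cost polynomial in $1/\varepsilon$. \citet{guan2025} obtained a logarithmic number of iterations by extending the proximal sampler of \citet{lee2021} and \citet{chen2022} to manifolds with Ricci curvature bounded below. Their method needs one oracle for Brownian increments and another for the heat kernel tilted by $e^{-f}$. They approximate these oracles on compact homogeneous spaces by truncating a series. For a $G$-Lipschitz potential on the sphere, their step size leads to order $G^2d\,\alpha^{-1}\log^2(1/\varepsilon)$ iterations. They also discuss two cheaper substitutes for the heat kernel, the geodesic random walk and Varadhan's kernel $e^{-d(x,y)^2/2\eta}$, and leave high-accuracy guarantees for both as open problems. Since then, \citet{xu2026} have bounded the error of geodesic steps as approximations of Brownian motion, at a rate polynomial in the step size, and \citet{blanchet2026} have simulated multivariate diffusions exactly at finite expected cost.

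A second line of work treats geodesic chains as samplers in their own right. \citet{lebeau2010} described the spectrum of the geodesic ball walk as the step size tends to zero. For sectional curvatures in $[k,K]$ with $k>0$, \citet{mangoubi2018} proved that a geodesic walk mixes in $\tilde{\cO}(K/k)$ steps. \citet{goyal2019} obtained polynomial bounds for convex sets in nonnegative curvature. Most recently, \citet{jiang2026} bounded the conductance of the Metropolized geodesic walk without a sign condition on the curvature. For the uniform distribution with $\Sec\ge k>0$, that bound is dimension-free, but it is again a ratio of curvature parameters. These analyses need control of the geometry beyond a Ricci lower bound. Such a bound allows the exponential map to fold and to distort distances arbitrarily within a single step.

This leaves the following question:
\begin{center}
\emph{Under a Ricci lower bound alone, is a geodesic step as good as a Brownian increment?}
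\end{center}
We show that, for the purpose of sampling, it is. Theorem~\ref{thm:main} compares a geodesic chain with the Langevin diffusion up to a universal constant, and Theorem~\ref{thm:renyi} turns this into a high-accuracy guarantee. Each iteration costs a logarithmic number of evaluations. For Lipschitz potentials the resulting complexity is dimension-free up to a logarithm, and on the sphere it is optimal among algorithms that use only function values (Section~\ref{sec:cost}). In Euclidean space, a dimension-free bound for convex Lipschitz potentials with a strongly convex regularizer is due to \citet{gopi2022}. Theorem~\ref{thm:entropy} removes both the pinching ratio and strict positivity from the mixing bounds for the uniform distribution. Theorem~\ref{thm:varadhan} supplies the missing guarantee for Varadhan's kernel. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
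\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Geometry & Target & Source & Iterations & Metric\\ \hline\hline
$\Ric\ge-\kappa$ & LSI, Assumption~\ref{ass} & Theorem~\ref{thm:renyi} & $R_0+(1+\frac{G^2+Ld+\kappa}{\alpha})\log\frac1\varepsilon$ & R\'enyi\\ \hline
$\Ric\ge-\kappa$, compact & LSI, Lipschitz & Corollary~\ref{cor:lip} & $(1+\frac{G^2+\kappa}{\alpha})\log\frac1\varepsilon$ & R\'enyi\\ \hline
$\Sec\ge0$, compact & uniform & Theorem~\ref{thm:entropy} & $\log\frac1\varepsilon$ & KL\\ \hline
$\Sec\ge-K$, homogeneous & LSI & Theorem~\ref{thm:varadhan} & $(1+\frac{\eta^{-1}+Kd}{\alpha})\log\frac1\varepsilon$ & KL\\ \hline
\end{tabular}
\caption{Iteration bounds, up to universal constants and the logarithm of the initial divergence. $R_0$ is the initial R\'enyi divergence. The second row starts from the uniform distribution. The last row concerns Varadhan's kernel with step size $\eta$.}
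\label{tab}
\end{table}

\section{Preliminaries}

Throughout, $M$ is complete, connected and without boundary, $d\ge2$, and $f$ is smooth with $e^{-f}$ integrable. We write $\nabla$ for the Riemannian gradient and $\gamma_x$ for the standard Gaussian measure on $T_xM$. When $M$ is compact, $\sigma$ is its normalized volume and $D$ its diameter. The constants $c,C$, and those hidden in $\cO(\cdot)$, are universal. Our unit of cost is one evaluation of $f$, one evaluation of the exponential map, or one draw from $\gamma_x$.

We measure accuracy by the Kullback--Leibler (KL) divergence and the R\'enyi divergence of order two,
\[
H_\pi(\rho)=\int\log\frac{d\rho}{d\pi}\,d\rho,\qquad R_\pi(\rho)=\log\int\Big(\frac{d\rho}{d\pi}\Big)^2d\pi .
\]
They satisfy $2\|\rho-\pi\|_{TV}^2\le H_\pi(\rho)\le R_\pi(\rho)$. We say that $\pi$ satisfies $\alpha$-LSI if $H_\pi(\rho)\le\frac1{2\alpha}\int|\nabla\log\frac{d\rho}{d\pi}|^2d\rho$ for all $\rho$.

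\subsection{The Langevin operator}

Let $\cL=-\Delta+\ip{\nabla f}{\nabla\,\cdot}$. This operator is nonnegative and essentially self-adjoint on $C_c^\infty(M)\subset L^2(\pi)$, and $e^{-t\cL}$ is the Langevin semigroup. We write $\|\cdot\|_p$ for the $L^p(\pi)$ norm and omit $p$ when $p=2$. The following facts are standard \citep{bakry2014}.

\begin{fact}[Bochner's formula]\label{fact:bochner}
For $\psi\in C_c^\infty(M)$,
\[
\|\cL\psi\|^2=\int\big(|\Hess\psi|_{HS}^2+(\Ric+\Hess f)(\nabla\psi,\nabla\psi)\big)\,d\pi .
\]
\end{fact}

\begin{fact}\label{fact:lsi}
If $\pi$ satisfies $\alpha$-LSI, then:
\begin{enumerate}
\item[(i)] (Gross) $\|e^{-t\cL}\varphi\|_2\le\|\varphi\|_p$ for $p=1+e^{-2\alpha t}$.
\item[(ii)] (Herbst) For $G$-Lipschitz $h$ and $q>0$, $\frac{d}{dq}\big(\frac1q\log\int e^{qh}d\pi\big)\le\frac{G^2}{2\alpha}$.
\item[(iii)] (Otto--Villani) $W_2^2(\rho,\pi)\le\frac2\alpha H_\pi(\rho)$, where $W_2$ is the Wasserstein distance.
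\end{enumerate}
\end{fact}

\subsection{Geodesics and curvature}

By Liouville's theorem, the geodesic flow $\Phi_t$ on $TM$ preserves the measure $dV_g(x)\gamma_x(dv)$. If $\Sec\ge0$, Toponogov's theorem shows that
\begin{equation}\label{eq:topo}
s\longmapsto d(\exp_x(sv),y)^2-|v|^2s^2\quad\text{is concave on }\mathbb{R}
\end{equation}
for all $x,y,v$. The geodesic need not be minimizing, since concavity is a local property. If $M$ is compact with $\Ric\ge0$, then $\sigma$ satisfies LSI with constant $c/D^2$ \citep[Section 7]{ledoux1999}, and so the Laplacian has spectral gap at least $c/D^2$.

\section{A Proximal Sampler along Random Geodesics}

\begin{algorithm}[t]
\begin{algorithmic}
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Step 1:} Draw $v\sim\gamma_{x_k}$, $U\sim\mathrm{Unif}(0,\tau)$ and $E\sim\mathrm{Exp}(1)$ independently.
\STATE \quad Set $z(s)=\exp_{x_k}((s-U)v)$, $\ell=f(x_k)+E$ and $J=(0,\tau)$.
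\STATE \textbf{Step 2:} Draw $s\sim\mathrm{Unif}(J)$. If $f(z(s))<\ell$, set $x_{k+1}=z(s)$.
\STATE \quad Otherwise replace $J$ by the component of $J\setminus\{s\}$ containing $U$, and repeat Step 2.
\ENDFOR
\end{algorithmic}
\caption{Geodesic slice sampler with window length $\tau$}
\label{alg}
\end{algorithm}

We analyze Algorithm~\ref{alg}, whose transition operator we denote by $P$. It applies the shrinkage procedure of \citet{neal2003} along a geodesic. It is thus a version of the geodesic slice samplers of \citet{habeck2023} and \citet{durmus2023}, with a Gaussian velocity and no stepping out. Our contribution is the analysis, which starts by reading the two steps as those of a proximal sampler.

\paragraph{Step 1:} The point $x_k$ is hidden at a random position in a random geodesic segment. This takes the place of the Brownian increment.

\paragraph{Step 2:} The point is redrawn from its conditional law, given the segment, the level $\ell$ and the history of the shrinkage. This takes the place of the tilted heat kernel.

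\medskip
The next lemma makes this precise. It is proved in Appendix~\ref{app:main}. For reversibility and positivity of shrinkage, see also \citet{hasenpflug2025}.

\begin{lemma}\label{lem:gibbs}
Run one iteration from $x\sim\pi$. Let $S=\{s\in(0,\tau):f(z(s))<\ell\}$ and let $J$ be the final interval. Let $Z$ consist of the curve $z$, the level $\ell$, the rejected proposals and the successive intervals. Given $Z$, the position $U$ and the accepted proposal are independent and uniform on $S\cap J$. Consequently $P$ is self-adjoint on $L^2(\pi)$, $0\preceq P\preceq I$, and
\[
\ip{\varphi}{(I-P)\varphi}_\pi=\E\Var(\varphi(x)\mid Z).
\]
\end{lemma}

If $f$ is constant, the first proposal is always accepted. The chain is then the \emph{geodesic random walk} $x\mapsto\exp_x(tv)$, where $v\sim\gamma_x$ and $t$ has the triangular density $(\tau-|t|)_+/\tau^2$.

\section{High-Accuracy Convergence Rates}

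\subsection{Rates under a Ricci lower bound}

\begin{assumption}\label{ass}
$\Ric\ge-\kappa$ with $\kappa\ge0$, and $f=f_1+f_2$ for smooth functions with $|\nabla f_1|\le G$ and $\|\Hess f_2\|_{\mathrm{op}}\le L$. We set
\[
B=\tau^{-2}+\kappa+G^2+Ld .
\]
\end{assumption}

The choice $f_2=0$ gives Lipschitz potentials, and $f_1=0$ gives smooth ones. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\tau>0$,
\[
I-P\ \succeq\ \frac1{400}\,\cL(\cL+B)^{-1}\ \succeq\ \frac1{800}\big(I-e^{-\cL/B}\big)\qquad\text{on }L^2(\pi).
\]
In particular, if $\cL$ has spectral gap $\lambda$, then $P$ has spectral gap at least $\frac{\lambda}{400(\lambda+B)}$.
\end{theorem}

The proof never compares the transitions from two nearby points, so it needs no Jacobi fields. Given a test function $\psi$, we construct a random variable whose conditional mean is $0$ given $Z$ and is $-\cL\psi(x)$ given $x$. It involves only derivatives along the sampled geodesic. Its variance is controlled by $\|\Hess\psi\|$, and Bochner's formula bounds this quantity using the Ricci curvature alone.

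The duality is of the same type as in the inequality of \citet{vantrees1968}. Dual certificates are also used for Euclidean hit-and-run by \citet{kook2026}. Bochner's formula plays a similar role in the hypocoercivity of continuous-time kinetic dynamics \citep{cao2023,eberle2024}.

Theorem~\ref{thm:main} is an operator inequality, so it transfers more than the spectral gap. The following two consequences are proved in Appendix~\ref{app:renyi}. Let $\rho_k$ denote the law of $x_k$.

\begin{theorem}\label{thm:renyi}
Let Assumption~\ref{ass} hold, let $\pi$ satisfy $\alpha$-LSI, and let $R_0=R_\pi(\rho_0)<\infty$. Then $R_\pi(\rho_k)\le\varepsilon$ for all
\[
k\ \ge\ C\Big[R_0+\Big(1+\frac B\alpha\Big)\log\Big(2+\frac{R_0}\varepsilon\Big)\Big].
\]
\end{theorem}

\begin{corollary}\label{cor:walk}
Let $M$ be compact with $\Ric\ge-\kappa$, and let $P$ be the geodesic random walk with $\tau^2\kappa\le1$. Let $\lambda_j$ be the eigenvalues of $-\Delta$ and $\beta_j$ the min--max values of $I-P$, both in increasing order. Then
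\[
\tfrac1{1200}\min\{1,\tau^2\lambda_j\}\le\beta_j\le\min\{1,\tau^2\lambda_j\}\qquad\text{for all }j .
\]
In particular, if $\Ric\ge0$ and $\tau\ge D$, the spectral gap of the walk is at least a universal constant.
\end{corollary}

\subsection{Entropy contraction under nonnegative curvature}

The initial divergence enters Theorem~\ref{thm:renyi} additively, and it can be of order $d$ for a start near a single point. Under nonnegative sectional curvature, the geodesic random walk forgets such a start in logarithmically many steps.

\begin{theorem}\label{thm:entropy}
Let $M$ be compact with $\Sec\ge0$, and let $P$ be the geodesic random walk. For every $\tau>0$ and every probability measure $\mu$,
\[
H_\sigma(\mu P)\le\frac23H_\sigma(\mu)+\frac{W_2^2(\mu,\sigma)}{3\tau^2}.
\]
Hence $H_\sigma(\mu P)\le\frac34H_\sigma(\mu)$ if $\sigma$ satisfies $\alpha$-LSI and $\tau^2\ge8/\alpha$. This holds whenever $\tau\ge CD$.
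\end{theorem}

The theorem applies, for example, to the boundary of every smooth convex body, however flat or sharply curved. The proof, in Appendix~\ref{app:entropy}, differentiates the Wasserstein distance twice along the geodesic flow. The idea of balancing this derivative against the entropy of the velocity comes from Euclidean work on kinetic dynamics and randomized Hamiltonian Monte Carlo \citep{lu2026,mitra2026}.

\section{Cost of the Implementation and Lower Bounds}\label{sec:cost}

\subsection{Total cost}

Algorithm~\ref{alg} contains no approximation, so it only remains to count proposals. Each uses one exponential map and one value of $f$. The results of this section are proved in Appendix~\ref{app:cost}.

\begin{proposition}\label{prop:cost}
Under Assumption~\ref{ass}, the expected number of proposals in an iteration started at $x$ is at most
\[
3+2\log\big(1+\tau\sqrt d\,(G+|\nabla f_2(x)|)+\tau^2Ld\big).
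\]
In the setting of Theorem~\ref{thm:renyi} with $\tau^{-2}=\alpha+\kappa+G^2+Ld$, every iteration has expected cost $\cO(\log(d+LR_0/\alpha))$.
\end{proposition}

A longer window only decreases $B$, and it increases this bound logarithmically. Thus $\tau$ needs no careful tuning.

\begin{corollary}\label{cor:lip}
Let $M$ be compact with $\Ric\ge-\kappa$, let $f$ be $G$-Lipschitz, and let $\pi$ satisfy $\alpha$-LSI. Take $\tau^{-2}=\alpha+\kappa+G^2$.
\begin{enumerate}
\item[(a)] From $\rho_0=\sigma$, Algorithm~\ref{alg} reaches $R_\pi(\rho_k)\le\varepsilon$ after
\[
k=\cO\Big(\Big(1+\frac{G^2+\kappa}{\alpha}\Big)\log\Big(2+\frac{G^2}{\alpha\varepsilon}\Big)\Big)
\]
iterations, each of expected cost $\cO(\log d)$.
\item[(b)] Suppose that $\exp_o$ is injective, with Jacobian at least $2^{-d}$, on the ball of radius $r_0$ in one tangent space $T_oM$. Start from the image of a uniform point of this ball, and let $\varepsilon\le1/2$. The geodesic random walk with window $CD$ is within $\varepsilon$ of $\sigma$ in total variation after $\cO(\log(d/\varepsilon)+\log\log(4D/r_0))$ steps if $\Sec\ge0$, and after $\cO(d\log(2D/r_0)+\log(1/\varepsilon))$ steps if $\Ric\ge0$.
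\end{enumerate}
\end{corollary}

When $\sigma$ cannot be sampled directly, (b) provides the start for (a). It adds $\varepsilon$ to the total variation error and uses no values of $f$.

\subsection{Lower bounds}

None of the terms $G^2$, $\kappa$ and $Ld$ can be removed.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] On the unit sphere $\mathcal S^d$, let $\alpha=(d-1)/2$ and $0<G\le\alpha$. The potentials $f_\theta(x)=-G\ip\theta x$, $\theta\in\mathcal S^d$, are $G$-Lipschitz and their targets satisfy $\alpha$-LSI. If an algorithm samples each of them within total variation $1/4$ from at most $N$ function values in expectation, then $N+1\ge G^2/(576\alpha)$.
\item[(b)] For arbitrarily large $\kappa$, there is a compact $3$-manifold with $\Ric\ge-\kappa$ on which $\sigma$ satisfies $c$-LSI and the following holds. Every $\sigma$-reversible chain that moves along a geodesic with uniformly random initial direction, by any distance, has spectral gap at most $C/\kappa$.
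\item[(c)] For $d\ge4$ and $0<\alpha\le L$, there is a Gaussian target on $\mathbb{R}^d$ with $\alpha I\preceq\Hess f\preceq LI$ for which $P$ has spectral gap at most $\alpha/(L(d-3))$, for every $\tau$.
\end{enumerate}
\end{proposition}

Part (a) holds for all algorithms that use only function values. Parts (b) and (c) concern chains that move in random directions.

\section{The Proximal Sampler with Varadhan's Kernel}

Algorithm 4 of \citet{guan2025} replaces the heat kernel by its short-time asymptotics. One iteration draws
\begin{equation}\label{eq:varadhan}
y_k\sim\frac{e^{-d(x_k,y)^2/2\eta}\,dV_g(y)}{\int e^{-d(x_k,\cdot)^2/2\eta}\,dV_g},\qquad
x_{k+1}\sim\frac{e^{-f(x)-d(x,y_k)^2/2\eta}\,dV_g(x)}{\int e^{-f-d(\cdot,y_k)^2/2\eta}\,dV_g}.
\end{equation}
They identify this iteration with an entropy-regularized JKO scheme, and ask whether it approximates their oracles well enough for high accuracy. On a homogeneous space, no approximation is needed. The result below, proved in Appendix~\ref{app:varadhan}, holds for every step size and needs no bound on the derivatives of $f$.

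\begin{theorem}\label{thm:varadhan}
Suppose that the isometries of $M$ act transitively and that $\pi$ satisfies $\alpha$-LSI. For every $\eta>0$, the chain \eqref{eq:varadhan} leaves $\pi$ invariant, and the law $\rho_k$ of $x_k$ satisfies
\begin{align*}
H_\pi(\rho_k)&\le(1+\alpha\eta)^{-2k}H_\pi(\rho_0)&&\text{if }\Sec\ge0,\\
H_\pi(\rho_k)&\le\Big(1+\frac{\alpha\eta}{1+Kd\eta}\Big)^{-k}H_\pi(\rho_0)&&\text{if }\Sec\ge-K,\ K>0 .
\end{align*}
\end{theorem}

The first bound is the one proved by \citet{chen2022} in Euclidean space and by \citet{guan2025} for exact heat kernels. It covers spheres, Grassmannians, Stiefel manifolds with the canonical metric, compact Lie groups with bi-invariant metrics, and their products. The second covers every homogeneous manifold, including the positive definite matrices on which \citet{guan2025} tested the method. The proof combines Harnack inequalities in the sense of \citet{wang1997} with the hypercontractivity theorem of \citet{bobkov2001}.

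\section{Conclusion}

A Ricci lower bound and the exponential map are enough for high-accuracy sampling of Lipschitz or smooth potentials under LSI. Three questions remain. First, gradients might reduce the term $Ld$ without further geometric assumptions. Second, we count an exponential map as one operation. Where geodesics must be integrated numerically, the cost will depend on their length and on the regularity of the metric. Third, we do not know the best dependence on $R_0$ under a Ricci lower bound alone.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\subsection{The conditional law}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
The law of $(x,v,U,\ell)$ is proportional to
\[
e^{-\ell}\,\mathbf 1\{f(x)<\ell\}\,\mathbf 1\{0<u<\tau\}\;dV_g(x)\,\gamma_x(dv)\,du\,d\ell .
\]
For fixed $u$, change variables to $\xi=\Phi_{-u}(x,v)=(z(0),\dot z(0))$. By Liouville's theorem the reference measure is unchanged, and the density becomes $e^{-\ell}\mathbf 1\{u\in S\}$. Given $(z,\ell)$, the position $U$ is therefore uniform on $S$.

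Fix $(z,\ell)$. The set $S$ is open and contains $U$, so Step 2 terminates almost surely. Let $s_1,\dots,s_n$ be the rejected proposals, $J_0=(0,\tau)\supset\dots\supset J_n=J$ the intervals, and $s'$ the accepted proposal. Consider any sequence in which $s_i\in J_{i-1}\setminus S$ and $J_i$ is a component of $J_{i-1}\setminus\{s_i\}$. The algorithm selects these components exactly when $U\in J_n$. Given $U=u$, the density of this sequence followed by $s'$ is thus
\[
\mathbf 1\{u\in J_n\}\,\mathbf 1\{s'\in S\cap J_n\}\prod_{i=0}^n|J_i|^{-1}.
\]
After multiplication by $\mathbf 1\{u\in S\}/|S|$, it depends on $(u,s')$ only through the indicator of $(S\cap J)^2$. This proves the first claim.

It follows that $P\varphi(x)=\E[\,\E[\varphi(x)\mid Z]\mid x\,]$. The remaining claims hold because conditional expectations are orthogonal projections.
\end{proof}

\subsection{A dual certificate}

Fix $\psi\in C_c^\infty(M)$ and let $\chi(s)=6s(\tau-s)/\tau^2$. For $U$ uniform on $(0,\tau)$,
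\[
\E\chi(U)=1,\quad\E\chi(U)^2=\tfrac65,\quad\E\chi'(U)=\E[\chi\chi'(U)]=0,\quad\E\chi'(U)^2=12\tau^{-2}.
\]
Define
\[
b(s)=\chi(s)\,\big(\ell-f(z(s))\big)\,(\psi\circ z)'(s),\qquad\Xi=b'(U).
\]
The curve $z$ is a geodesic with $z(U)=x$ and $\dot z(U)=v$. With all derivatives taken at $x$, this gives
\begin{equation}\label{eq:xi}
\Xi=\chi'(U)\,E\,\ip{\nabla\psi}v+\chi(U)\big(E\Hess\psi(v,v)-\ip{\nabla f}v\ip{\nabla\psi}v\big).
\end{equation}

\begin{lemma}\label{lem:means}
$\E[\Xi\mid x]=-\cL\psi(x)$ and $\E[\Xi\mid Z]=0$.
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:xi}, since $v,U,E$ are independent given $x$ and $E$ has mean one.

For the second, note that $b$ is determined by $Z$ and is smooth on $[0,\tau]$. By Lemma~\ref{lem:gibbs},
\[
\E[\Xi\mid Z]=\frac1{|S\cap J|}\int_{S\cap J}b'(s)\,ds .
\]
Rejected proposals lie outside $S$, so $S\cap J$ is a union of components of $S$. An endpoint of such a component is $0$, $\tau$, or a point where $f\circ z=\ell$. In each case $b$ vanishes there. The integral over each component is therefore zero.
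\end{proof}

\begin{lemma}\label{lem:variance}
$\E\,\Xi^2\le400\,(\|\cL\psi\|^2+B\|\nabla\psi\|^2)$.
\end{lemma}

\begin{proof}
Put
\[
A=\|\cL\psi\|,\quad a=\|\nabla\psi\|,\quad h^2=\int|\Hess\psi|_{HS}^2\,d\pi,\quad N^2=\int|\nabla f|^2|\nabla\psi|^2d\pi .
\]

\textbf{Step 1: Gaussian moments.} Write $p=\Hess\psi(v,v)$ and $q=\ip{\nabla f}v\ip{\nabla\psi}v$. The two terms of \eqref{eq:xi} are orthogonal because $\E[\chi\chi'(U)]=0$. Averaging $(Ep-q)^2$ over $E$ gives $(p-q)^2+p^2$. Hence
\[
\E\,\Xi^2=24\tau^{-2}a^2+\tfrac65\big(\E(p-q)^2+\E p^2\big).
\]
For a symmetric matrix $Q$, $\E\ip v{Qv}^2=(\tr Q)^2+2|Q|_{HS}^2$. The quadratic forms $p-q$ and $p$ have traces $-\cL\psi$ and $-\cL\psi+\ip{\nabla f}{\nabla\psi}$. Thus $\E(p-q)^2\le A^2+4h^2+4N^2$ and $\E p^2\le2A^2+2N^2+2h^2$. We obtain
\begin{equation}\label{eq:moments}
\E\,\Xi^2\le24\tau^{-2}a^2+\tfrac65\,(3A^2+6h^2+6N^2).
\end{equation}

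\textbf{Step 2: the Hessian of $\psi$.} We have
\[
\Hess f_1(\nabla\psi,\nabla\psi)=\big\langle\nabla\ip{\nabla f_1}{\nabla\psi},\nabla\psi\big\rangle-\Hess\psi(\nabla f_1,\nabla\psi).
\]
Integrating by parts,
\[
\int\Hess f_1(\nabla\psi,\nabla\psi)\,d\pi=\int\big(\ip{\nabla f_1}{\nabla\psi}\cL\psi-\Hess\psi(\nabla f_1,\nabla\psi)\big)d\pi\ge-Ga(A+h).
\]
Fact~\ref{fact:bochner} now gives $h^2\le A^2+(\kappa+L)a^2+Ga(A+h)$. Since $Ga(A+h)\le G^2a^2+\frac12(A^2+h^2)$,
\begin{equation}\label{eq:hess}
h^2\le3A^2+2(\kappa+L+G^2)a^2 .
\end{equation}

\textbf{Step 3: the gradient of $f$.} Let $w$ be Lipschitz with compact support, and put $n=\|w\nabla f_2\|$. Integration by parts gives
\[
\int w^2\ip{\nabla f}{\nabla f_2}\,d\pi=\int\big(w^2\Delta f_2+2w\ip{\nabla w}{\nabla f_2}\big)d\pi .
\]
Hence $n^2\le Ld\|w\|^2+(2\|\nabla w\|+G\|w\|)\,n$, which implies
\begin{equation}\label{eq:form}
\|w\nabla f_2\|^2\le2Ld\|w\|^2+(2\|\nabla w\|+G\|w\|)^2 .
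\end{equation}
Take $w=|\nabla\psi|$, for which $\|w\|=a$ and $\|\nabla w\|\le h$. Then
\begin{equation}\label{eq:N}
N^2\le2n^2+2G^2a^2\le16h^2+(4Ld+6G^2)a^2 .
\end{equation}

By \eqref{eq:N} and \eqref{eq:hess},
\[
3A^2+6h^2+6N^2\le3A^2+102h^2+(24Ld+36G^2)a^2\le309A^2+240(\kappa+G^2+Ld)a^2 .
\]
Substituting into \eqref{eq:moments} proves the lemma.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi\in L^2(\pi)$. By Lemma~\ref{lem:means},
\[
\ip\varphi{\cL\psi}_\pi=-\E[\varphi(x)\,\Xi]=-\E\big[(\varphi(x)-\E[\varphi(x)\mid Z])\,\Xi\big].
\]
The Cauchy--Schwarz inequality, with Lemmas~\ref{lem:gibbs} and~\ref{lem:variance}, gives
\[
\ip\varphi{\cL\psi}_\pi^2\le400\,\ip\varphi{(I-P)\varphi}_\pi\,\ip{\cL\psi}{(\cL+B)\psi}_\pi .
\]
Since $C_c^\infty(M)$ is a core, this holds for every $\psi$ in the domain of $\cL$. Choose $\psi=(\cL+B)^{-1}\varphi$. Both inner products that contain $\psi$ then equal $\ip\varphi{\cL(\cL+B)^{-1}\varphi}_\pi\ge0$, and the first inequality follows. The second follows from $1-e^{-t}\le2t/(1+t)$ for $t\ge0$.
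\end{proof}

\section{Proofs of Theorem~\ref{thm:renyi} and Corollary~\ref{cor:walk}}\label{app:renyi}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Let $\varphi=d\rho_k/d\pi$ and $R_k=\log\|\varphi\|^2$. Put $p=1+e^{-\alpha/B}$ and $\theta=2/p-1=\tanh(\alpha/2B)$. By Fact~\ref{fact:lsi}(i), H\"older's inequality and $\|\varphi\|_1=1$,
\[
\ip\varphi{e^{-\cL/B}\varphi}_\pi=\|e^{-\cL/2B}\varphi\|^2\le\|\varphi\|_p^2\le\|\varphi\|^{2(1-\theta)}=e^{-\theta R_k}\|\varphi\|^2 .
\]
The density of $\rho_{k+1}$ is $P\varphi$, and $P^2\preceq P$. Theorem~\ref{thm:main} therefore gives
\[
\|P\varphi\|^2\le\ip\varphi{P\varphi}_\pi\le\Big(1-\frac{1-e^{-\theta R_k}}{800}\Big)\|\varphi\|^2 .
\]
Taking logarithms,
\[
R_{k+1}\le R_k-\tfrac1{1600}\min\{1,\theta R_k\}.
\]
After at most $1600R_0+1$ iterations we have $\theta R_k\le1$. From then on, $R_k$ contracts by the factor $1-\theta/1600$ at each iteration. Since $1/\theta\le1+2B/\alpha$, the theorem follows.
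\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:walk}]
Here $B\le2\tau^{-2}$. The lower bound follows from Theorem~\ref{thm:main}, the min--max principle and $t/(t+2)\ge\frac13\min\{1,t\}$.

For the upper bound, Liouville's theorem and the Cauchy--Schwarz inequality give $\E(\varphi(\exp_xtv)-\varphi(x))^2\le t^2\|\nabla\varphi\|^2$ for fixed $t$ and smooth $\varphi$. Thus $\ip\varphi{(I-P)\varphi}_\sigma\le\tau^2\|\nabla\varphi\|^2$. We also have $I-P\preceq I$. The last claim uses $\lambda_1\ge c/D^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

We identify measures with their densities with respect to $\sigma$, and write $H=H_\sigma$ and $F=\frac12W_2^2(\cdot,\sigma)$. We use the following results of \citet{mccann2001} and \citet[Section 4]{cms2001}.

\begin{fact}\label{fact:ot}
Let $\rho$ be a positive continuous density on a compact manifold. Then $F(\rho)=\int\psi\,d\rho+\int\psi^c\,d\sigma$ for a potential $\psi$ that is unique up to a constant, where
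\[
\psi^c(y)=\inf_x\{\tfrac12d(x,y)^2-\psi(x)\},\qquad\psi=\psi^{cc}.
\]
The map $T(x)=\exp_x(-\nabla\psi(x))$ is optimal. For almost every $x$, the function $\psi$ has an Alexandrov Hessian at $x$, and $T(x)$ is not in the cut locus of $x$. Moreover,
\[
Q-\Hess\psi\succeq0,\qquad\rho(x)=j\,\det(Q-\Hess\psi),
\]
where $Q$ is the Hessian of $\frac12d(\cdot,T(x))^2$ at $x$ and $j$ is the Jacobian of $\exp_x$ at $-\nabla\psi(x)$.
\end{fact}

When $\Sec\ge0$, we have $Q\preceq I$ by \eqref{eq:topo}, and $j\le1$ by Bishop's theorem. Hence
\begin{equation}\label{eq:MA}
I-\Hess\psi\succ0\quad\text{and}\quad\rho\le\det(I-\Hess\psi)\qquad\text{almost everywhere.}
\end{equation}

We may assume that $H(\mu)<\infty$. We may also assume that $\mu$ is smooth and positive. Indeed, the heat flow does not increase $H$, it converges to $\mu$ in $L^1$ and in $W_2$ as time tends to zero, and $H$ is lower semicontinuous.

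\textbf{Step 1: entropy of the velocity.} Let $\mu_t$ be the law of $\exp_x(tv)$ for $x\sim\mu$ and $v\sim\gamma_x$. By Liouville's theorem, $\Phi_t(x,v)$ has density $(x,v)\mapsto\mu(\exp_x(-tv))$ with respect to $\sigma(dx)\gamma_x(dv)$, and its relative entropy is $H(\mu)$. Let $u(x)$ and $\Sigma(x)$ be the mean and covariance of the velocity at time $t$, given the position $x$.

Each derivative of the exponential map grows at most exponentially in $|v|$. So $\mu_t$, $u$ and $\Sigma$ are smooth in $(t,x)$, with $\mu_t>0$ and $\Sigma\succ0$. Apply the chain rule for relative entropy, and use that Gaussians maximize entropy for a given covariance. This gives
\begin{equation}\label{eq:chain}
\int\big(|u|^2+\tr\Sigma-d-\log\det\Sigma\big)\,d\mu_t\le2\big(H(\mu)-H(\mu_t)\big).
\end{equation}

\textbf{Step 2: a second difference.} Fix $t$. Put $\rho=\mu_t$, and let $\rho_h$ be the image of $\rho$ under $x\mapsto\exp_x(hu(x))$. For small $h$ this map is a diffeomorphism, so the density $\rho_h$ is smooth in $(h,x)$.

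For a smooth function $\varphi$, the integrals $\int\varphi\,d\mu_{t+h}$ and $\int\varphi\,d\rho_h$ have the same value and the same first derivative at $h=0$. Their second derivatives differ by $\int\tr(\Sigma\Hess\varphi)\,d\rho$. Therefore, uniformly on $M$,
\begin{equation}\label{eq:expand}
\mu_{t+h}=\rho_h+\tfrac{h^2}2q+o(h^2),
\end{equation}
where $q$ is the smooth function defined by $\int\varphi q\,d\sigma=\int\tr(\Sigma\Hess\varphi)\,d\rho$.

Let $\psi_h$ be the potential of $\mu_{t+h}$, normalized to vanish at a fixed point. These functions are $D$-Lipschitz. By the Arzel\`a--Ascoli theorem and uniqueness, they converge uniformly to the potential $\psi$ of $\rho$. The pair $(\psi_h,\psi_h^c)$ is admissible in the dual problem for $\rho_h$, so \eqref{eq:expand} yields
\[
F(\mu_{t+h})-F(\rho_h)\le\int\psi_h\,(\mu_{t+h}-\rho_h)\,d\sigma=\frac{h^2}2\int\psi q\,d\sigma+o(h^2).
\]
Next, couple $\exp_x(\pm hu(x))$ with $T(x)$. By \eqref{eq:topo},
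\[
F(\rho_h)+F(\rho_{-h})-2F(\rho)\le h^2\int|u|^2d\rho .
\]
Writing $w(t)=F(\mu_t)$, we conclude that
\begin{equation}\label{eq:second}
\limsup_{h\to0}\frac{w(t+h)+w(t-h)-2w(t)}{h^2}\le\int|u|^2d\rho+\int\psi q\,d\sigma .
\end{equation}

\textbf{Step 3: the Jacobian equation.} The potential $\psi$ is semiconcave, so the singular part of its distributional Hessian is nonpositive. Since $\rho\Sigma$ is smooth and positive definite, $\int\psi q\,d\sigma\le\int\tr(\Sigma\Hess\psi)\,d\rho$, where $\Hess\psi$ is the Alexandrov Hessian.

For positive definite $A$, we have $\tr(A\Sigma)\ge d+\log\det A+\log\det\Sigma$. Taking $A=I-\Hess\psi$ and using \eqref{eq:MA},
\[
\tr(\Sigma\Hess\psi)\le\tr\Sigma-d-\log\det\Sigma-\log\rho .
\]
By \eqref{eq:chain}, the right side of \eqref{eq:second} is at most $2H(\mu)-3H(\mu_t)$.

\textbf{Step 4: integration in time.} Both $w$ and this bound are continuous in $t$. By Schwarz's theorem on symmetric second derivatives, $w$ minus a second primitive of the bound is concave. Hence
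\[
-2w(0)\le w(\tau)+w(-\tau)-2w(0)\le\int_{-\tau}^\tau(\tau-|t|)\big(2H(\mu)-3H(\mu_t)\big)\,dt .
\]
Now $\mu P=\tau^{-2}\int_{-\tau}^\tau(\tau-|t|)\mu_t\,dt$ and $H$ is convex. Dividing by $\tau^2$ gives
\[
3H(\mu P)\le2H(\mu)+\tau^{-2}W_2^2(\mu,\sigma).
\]
The remaining claims follow from Fact~\ref{fact:lsi}(iii) and the bound $c/D^2$ on the LSI constant of $\sigma$. \qed

\section{Proofs for Section~\ref{sec:cost}}\label{app:cost}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Put $m=(G+|\nabla f_2(x)|)|v|+L\tau|v|^2$. For $s\in(0,\tau)$ we have $f(z(s))\le f(x)+m|s-U|$. Every rejected proposal is thus at distance at least $\delta=E/m$ from $U$.

Consider the process that shrinks $J$ after every proposal and never stops. It agrees with the algorithm until acceptance. Each proposal to the right of $U$ multiplies the length of the right part of $J$ by an independent uniform variable. The expected number of such proposals at distance at least $\delta$ is therefore at most the expected number of points of a unit Poisson process in $[0,\log_+(\tau/\delta)]$. The same holds on the left.

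Given $(v,U,E)$, the expected number of proposals is thus at most
\[
1+2\log(1+\tau m)+2\log_+(1/E).
\]
The first claim follows from Jensen's inequality and $\E\log_+(1/E)\le1$.

For the second claim, apply \eqref{eq:form} to cutoff functions that increase to $1$ and whose gradients tend uniformly to $0$. This gives $\|\nabla f_2\|^2\le2Ld+G^2$. The function $|\nabla f_2|$ is $L$-Lipschitz and $H_\pi(\rho_k)\le R_0$. By Fact~\ref{fact:lsi}(iii),
\[
\int|\nabla f_2|\,d\rho_k\le\sqrt{2Ld+G^2}+L\sqrt{2R_0/\alpha}.
\]
Apply Jensen's inequality once more, and use $\tau G\le1$ and $\tau^2Ld\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
(a) The density $d\sigma/d\pi$ is proportional to $e^f$. Integrating Fact~\ref{fact:lsi}(ii) over $q\in[1,2]$ gives
\[
R_\pi(\sigma)=\log\int e^{2f}d\pi-2\log\int e^fd\pi\le G^2/\alpha .
\]
Apply Theorem~\ref{thm:renyi} and Proposition~\ref{prop:cost} with $f_2=0$.

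(b) Let $\omega_d$ be the volume of the Euclidean unit ball. The initial density with respect to $dV_g$ is at most $2^d/(\omega_dr_0^d)$. By Bishop's theorem, $M$ has volume at most $\omega_dD^d$. Both initial divergences from $\sigma$ are therefore at most $d\log(2D/r_0)$. Apply Theorem~\ref{thm:entropy} if $\Sec\ge0$, and the spectral gap of Corollary~\ref{cor:walk} if $\Ric\ge0$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) We have $\Ric+\Hess f_\theta\ge d-1-G\ge\alpha$, so $\alpha$-LSI holds by the Bakry--\'Emery criterion. We may assume that $G^2/\alpha>576$. Then $\alpha>576$ and $d\le3\alpha$.

Let $Y=\ip\theta x$. Under the target, the identity $\E\,\cL Y=0$ reads $d\,\E Y=G\,\E(1-Y^2)$. Hence $0\le\E Y\le1/2$. The Poincar\'e inequality gives $\Var Y\le1/\alpha$, so $\E Y^2\le1/2$ and $\E Y\ge G/2d$. Put $a=G/4d\ge G/12\alpha$. By Chebyshev's inequality, the target gives the event $\{Y\le a\}$ probability at most $144\alpha/G^2$.

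Stop the algorithm after $n=\lceil4N\rceil$ queries. By Markov's inequality its error is now at most $1/2$. Draw $\theta$ uniformly, and orthonormalize the queries followed by the output, adding arbitrary directions when they are dependent. Given the coordinates of $\theta$ revealed so far, its remaining component is rotationally invariant in their orthogonal complement. The successive coordinates thus have the same joint law as coordinates in a fixed basis. So the output satisfies $\E Y^2\le(n+1)/(d+1)$, and it has $Y>a$ with probability at most $72(n+1)\alpha/G^2$.

Comparing the two probabilities gives $72(n+3)\alpha/G^2\ge1/2$. Since $n+3\le4(N+1)$, the claim follows.

\medskip
(b) We use a compact quotient of the geometry Sol. The matrix $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ acts on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. In orthonormal eigencoordinates it is $(y_1,y_2)\mapsto(e^by_1,e^{-b}y_2)$, with $b>0$. For an integer $n\ge1$, put $a=nb$ and give $\mathbb R\times\mathbb T^2$ the metric
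\[
ds^2+e^{2as}dy_1^2+e^{-2as}dy_2^2 .
\]
Its Ricci eigenvalues are $-2a^2,0,0$, so we take $\kappa=2a^2$. The map $(s,y)\mapsto(s+1/n,A^{-1}y)$ is an isometry. Let $M$ be the quotient by its $n$-th power.

On the fundamental domain $[0,1)\times\mathbb T^2$, the measure $\sigma$ is the product of the uniform measures. Every fiber is isometric to one with $0\le as<b$, and so is uniformly bi-Lipschitz to the standard torus. The interval and all the fibers therefore satisfy LSI with a universal constant. By subadditivity of entropy for product measures, so does $\sigma$.

Let $(v_0,v_1,v_2)$ be the initial velocity of a geodesic in the orthonormal coordinate frame. The quantities $e^{2as}\dot y_1$ and $e^{-2as}\dot y_2$ are conserved. After $s$ has changed by $r$, the last two components of the velocity are thus $e^{-ar}v_1$ and $e^{ar}v_2$. Since the speed is constant,
\[
|r|\le\frac1a\log\frac{|v|}{\min\{|v_1|,|v_2|\}}\qquad\text{at all times.}
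\]
For a uniform direction, the right side has second moment $C/a^2$. The function $\cos2\pi s$, with $\pi$ here the numerical constant, therefore has Dirichlet form at most $C/\kappa$. Its variance is $1/2$.

\medskip
(c) Take $f(x)=\frac\alpha2x_1^2+\frac L2\sum_{i\ge2}x_i^2$. The variable $Z$ determines $v$ and the line $x+\mathbb Rv$. Given these, $x_1$ has variance $v_1^2/\Hess f(v,v)$. By Lemma~\ref{lem:gibbs}, the Dirichlet form of $x_1$ is at most
\[
\E\,\frac{v_1^2}{L\sum_{i\ge2}v_i^2}=\frac1{L(d-3)},
\]
whereas $\Var x_1=1/\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:varadhan}}\label{app:varadhan}

Let $\sK_x(dy)$ be the law of the first step in \eqref{eq:varadhan}. Its normalizing constant is finite by volume comparison, and it does not depend on $x$ by homogeneity. Hence $\pi(dx)\sK_x(dy)$ has density proportional to $e^{-f(x)-d(x,y)^2/2\eta}$, and the two steps are its conditional laws. So $\pi$ is invariant, and the second step is the adjoint $\sK^*$ of $\sK:L^2(\pi\sK)\to L^2(\pi)$.

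\begin{fact}[\citealp{bobkov2001}; see \citealp{gozlan2014} for metric spaces]\label{fact:HJ}
Let $Q_th(x)=\inf_{x'}\{h(x')+d(x,x')^2/2t\}$. If $\pi$ satisfies $\alpha$-LSI, then $\|e^{Q_th}\|_{1+\alpha t}\le\|e^h\|_1$ for all bounded continuous $h$ and $t>0$.
\end{fact}

We also use the following implication, valid for any Markov kernel $\sK$, any probability measure $\pi$ and any $\theta>0$:
\begin{equation}\label{eq:sdpi}
\|e^{\sK h}\|_{L^\theta(\pi)}\le\int e^h\,d(\pi\sK)\ \text{ for all bounded }h
\quad\Longrightarrow\quad H_{\pi\sK}(\rho\sK)\le\frac{H_\pi(\rho)}\theta .
\end{equation}
Indeed, the Donsker--Varadhan formula and the hypothesis give
\[
\theta\int\sK h\,d\rho\le H_\pi(\rho)+\theta\log\int e^h\,d(\pi\sK).
\]
Taking the supremum over $h$ proves \eqref{eq:sdpi}.

\subsection{Nonnegative curvature}

Let $\delta=d(x,x')$ and $\beta>1$. Take a geodesic of speed $\delta$ that passes through $x'$ at time $0$ and through $x$ at time $1$. Let $x''$ be its position at time $\beta$. By \eqref{eq:topo},
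\[
\beta\,d(x,y)^2-(\beta-1)\,d(x',y)^2\ge d(x'',y)^2-\beta(\beta-1)\delta^2 .
\]
The normalizing constants at $x$, $x'$ and $x''$ agree. Integrating over $y$ thus gives
\[
\int\Big(\frac{d\sK_x}{d\sK_{x'}}\Big)^\beta d\sK_{x'}\le e^{\beta(\beta-1)\delta^2/2\eta}.
\]
Let $q=\beta/(\beta-1)$, and let $\varphi$ be bounded between two positive constants. By H\"older's inequality,
\[
q\log\sK\varphi(x)\le\log\sK(\varphi^q)(x')+\frac{\beta\delta^2}{2\eta}.
\]
In other words, $q\log\sK\varphi\le Q_{\eta/\beta}\log\sK(\varphi^q)$. Fact~\ref{fact:HJ} yields
\begin{equation}\label{eq:hyper}
\|\sK\varphi\|_{L^r(\pi)}\le\|\varphi\|_{L^q(\pi\sK)},\qquad r-1=(1+\alpha\eta)(q-1).
\end{equation}
This extends to all $\varphi\in L^q(\pi\sK)$ by approximation.

Take $\varphi=e^{h/q}$. By Jensen's inequality, the hypothesis of \eqref{eq:sdpi} holds with $\theta=r/q$, which tends to $1+\alpha\eta$ as $q\to\infty$. So the first step divides the KL divergence by at least $1+\alpha\eta$.

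By duality, \eqref{eq:hyper} says that $\sK^*$ is a contraction from $L^{r'}(\pi)$ to $L^{q'}(\pi\sK)$, where primes denote conjugate exponents. The same argument applies to $\sK^*$ with $\theta=q'/r'=(1+\alpha\eta)q/r$, which tends to $1+\alpha\eta$ as $q\to1$. So the second step also divides the KL divergence by at least $1+\alpha\eta$.

\subsection{Curvature bounded below}

Let $\zeta(r)=\sqrt Kr\coth(\sqrt Kr)$. Suppose that $x'=\exp_xw$ with $|w|=d(x,x')$, and that $y$ is not in the cut locus of $x$. The triangle comparison of \citet[Lemma 5]{zhang2016} states that, when $\Sec\ge-K$,
\[
d(x',y)^2\le d(x,y)^2-2\ip w{\exp_x^{-1}y}+\zeta(d(x,y))\,|w|^2 .
\]
Take $y\sim\sK_x$, and put $r=d(x,y)$ and $m=\E\zeta(r)\ge1$. Since the normalizing constants agree,
\[
0\le2\eta\,H_{\sK_{x'}}(\sK_x)=\E\big[d(x',y)^2-d(x,y)^2\big]\le-2\ip w{\E\exp_x^{-1}y}+m|w|^2 .
\]
This holds for all small $w$, which forces $\E\exp_x^{-1}y=0$. Hence $H_{\sK_{x'}}(\sK_x)\le m\,d(x,x')^2/2\eta$ for all $x'$.

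To bound $m$, let $\mathcal A(r)$ be the volume density in polar coordinates along a ray from $x$. Before the cut point, Bishop's theorem gives $r\mathcal A'/\mathcal A\le(d-1)\zeta(r)$. Integrate $r^2e^{-r^2/2\eta}\mathcal A(r)$ by parts along each ray. The boundary term at the cut point is nonpositive, so $\E r^2\le\eta dm$. Since $\zeta(r)^2\le1+Kr^2$, we obtain $m^2\le1+Kd\eta m$, and therefore $m\le1+Kd\eta$.

Put $t=\eta/(1+Kd\eta)$. For bounded $h$, the Donsker--Varadhan formula now gives
\[
\sK h(x)\le\log\sK(e^h)(x')+\frac{d(x,x')^2}{2t}.
\]
That is, $\sK h\le Q_t\log\sK(e^h)$. By Fact~\ref{fact:HJ} and \eqref{eq:sdpi}, the first step divides the KL divergence by at least $1+\alpha t$. The second step does not increase it, by the data processing inequality. \qed

\end{document}
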